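# Online Learning in MDPs with Slightly Adversarial Transitions: A Threshold at $S^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with $S$ states, $A$ actions, horizon $H$, adversarial losses and bandit feedback. All transition probabilities may change over the $K$ episodes, but each next-state distribution stays within $\ell_1$ distance $\epsilon$ of a fixed nominal kernel. Such a perturbation moves the value of a policy by at most $H^2\epsilon$. We show that it can still make learning exponentially hard in $H$, and that the threshold is $\epsilon=S^{-1/3}$, up to factors polynomial in $H$. Below the threshold, average regret $\Delta$ is reached after $(SAH)^{O(\log(2/\Delta))}$ episodes, without knowledge of the nominal kernel. Above it, there are instances on which regret stays linear for $(SA)^{\Omega(H)}$ episodes. With two actions and $(H/\epsilon)^{O(\log H)}$ states, we prove a lower bound of $\Omega(\min\{K,\sqrt{2^{0.99H}K}\})$, which is nearly the rate for fully adversarial transitions. Both lower bounds hold even when the nominal kernel is known and the comparator never uses a perturbed transition.

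## 1 Introduction

When the transitions of an MDP are stationary, adversarial losses can be handled with regret $\mathrm{poly}(S,A,H)\sqrt K$, even under bandit feedback (Jin et al., 2020a). When the transitions are also adversarial, the regret is exponential in $H$ (Tian et al., 2021; Liu et al., 2022). Physical and networked systems usually lie between these extremes, so one would like to know how far the first result extends.

Schlisselberg, Lancewicki and Mansour (2026) restrict *where* the adversary acts. If it controls $\Lambda$ steps and all other steps are exactly stationary, their regret is exponential only in $\Lambda$. If every step fluctuates a little, however, their bound is again exponential in $H$.

The corruption model restricts *how much* the adversary acts. For a persistent perturbation of size $\epsilon$, the bound of Jin et al. (2023) contains a term $\mathrm{poly}(S,A,H)\,\epsilon K$. This leaves two questions.

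1. Values change by only $H^2\epsilon$, whatever the size of the MDP. Must the tolerable perturbation shrink with that size, and if so, how fast?
2. Does an adversarial transition matter if the comparator never uses it?

**Our contributions:**

**The threshold.** If $\epsilon\le S^{-1/3}/(8000H^7)$, then average regret $\Delta$ is attainable, for every $\Delta\in(0,1]$, after
$$(SAH)^{O(\log(2/\Delta))}$$
episodes (Section 5). If $\epsilon\ge 4H^3S^{-1/3}$, there are instances with $A\ge S$ on which every learner has constant average regret for
$$A^{3(H-1)/4}$$
episodes (Section 4). We also determine, up to a constant factor, how the exponent of the sample complexity grows as $\epsilon$ approaches the threshold (Corollary 6.1).

**Small perturbations are nearly as hard as arbitrary ones.** For every fixed $A\ge2$ and $\eta>0$, we give an MDP with $(H/\epsilon)^{O(\log H)}$ states on which the regret is
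$$\Omega\Big(\min\Big\{K,\sqrt{A^{(1-\eta)H}K}\Big\}\Big).$$
For comparison, Schlisselberg et al. obtain $\tilde O(\sqrt{A^HSK})$ with no restriction on the transitions.

**Transitions that the comparator avoids.** In both lower bounds, all transitions used by the comparator are stationary and known. Thus the exponent $\Lambda$ of Schlisselberg et al. cannot be replaced by the number of adversarial transitions that the comparator meets.

### 1.1 Related Work

Adversarial losses in MDPs go back to Even-Dar et al. (2009). For stationary unknown transitions and bandit feedback, the minimax rate was recently determined by Li and Tsuchiya (2026) and Zhang (2026). Adversarial transitions were studied by Abbasi-Yadkori et al. (2013) with full information, and by Tian et al. (2021), Liu et al. (2022) and Wang et al. (2026) with bandit feedback. In the combination locks of Tian et al. and Schlisselberg et al., the comparator's own transitions change completely between episodes.

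Corruption is studied by Lykouris et al. (2021) and Wei et al. (2022) for stochastic losses. The closest work is Jin et al. (2023), who allow adversarial losses and prove regret $\tilde O(\sqrt K+C^P)$, hiding factors polynomial in $S,A,H$. Here $C^P$ is the total perturbation, which is at most $H\epsilon K$ in our model. Theorem 4.1 shows that the coefficient of $C^P$ in any such bound cannot be $\mathrm{poly}(H)\cdot o(S^{1/3})$. This is a tabular counterpart of the $\sqrt d$ amplification of misspecification in linear models (Du et al., 2020; Lattimore et al., 2020).

Adversarial components that the comparator avoids are known to be harmless in related problems. Awerbuch et al. (2005) study routing around Byzantine nodes. Liu et al. (2026) obtain $\sqrt K$ regret against the empirical Nash value, and hence against any policy whose own transitions *and losses* never change. Our lower bounds show that the condition on losses cannot be dropped.

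Several of our tools are borrowed. The soundness step in the hard MDP comes from interactive proofs (Lund et al., 1992; Goldwasser et al., 2015), and the change of measure is that of Auer et al. (2002). The upper bound builds on policy covers (e.g., Jin et al., 2020b), Monte Carlo evaluation of a Neumann series (Forsythe and Leibler, 1950), and the known-state technique of Brafman and Tennenholtz (2002). Kwon et al. (2024) also concatenate exploration policies within an episode.

## 2 Preliminaries

An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. A kernel $p$ specifies distributions $p_h(\cdot\mid s,a)$ for $h\in[H-1]$. A loss function specifies $\ell_h(s,a)\in[0,1]$ for $h\in[H]$.

**Learner-environment interaction.** Before episode $k$, the adversary picks $(p^k,\ell^k)$, possibly depending on earlier episodes. The learner picks a randomized, history-dependent strategy $\pi^k$. It observes only the states, actions and losses on its own trajectory.

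**Slightly adversarial dynamics.** A kernel $p$ is *$\epsilon$-close* to $P$ if
$$\|p_h(\cdot\mid s,a)-P_h(\cdot\mid s,a)\|_1\le\epsilon\qquad\text{for all }h,s,a.$$
An *$\epsilon$-adversary* uses only kernels that are $\epsilon$-close to one nominal kernel $P$, fixed in advance.

**Regret.** Let $V_k^\pi$ be the expected total loss of $\pi$ in $(p^k,\ell^k)$. The Markov regret is
$$\mathcal R_K=\sum_{k=1}^KV_k^{\pi^k}-\min_{\sigma\in\Sigma}\sum_{k=1}^KV_k^\sigma,$$
where $\Sigma$ is the set of deterministic Markov policies. By multilinearity, allowing randomized Markov policies does not change the minimum.

**Occupancy measure.** A *node* is a pair $u=(h,s)$. Given a start node, $q^{\pi,p}(u)$ is the probability that $\pi$ visits $u$ under $p$, and $q^{\pi,p}(u,a)$ is the probability that it also plays $a$ there. If $\pi$ is Markov and $p$ is $\epsilon$-close to $P$, induction on $t$ gives the simulation lemma:
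$$\sum_s\big|q^{\pi,p}(t,s)-q^{\pi,P}(t,s)\big|\le H\epsilon\qquad\text{for every step }t. \tag{1}$$

## 3 The challenge of small perturbations

If $P$ is known and the whole loss function is revealed, the learner can pretend that the kernel is $P$. By (1), this costs at most $2H^2\epsilon$ per episode. Bandit feedback adds a selection bias, because the loss at a state is seen only when that state is reached. The adversary can close a rare edge in exactly those episodes in which its endpoint is cheap.

The following heuristic explains the exponent $1/3$. Suppose the best policy is spread evenly over a set $T$ of $m$ states, and the adversary wants to hide the losses on $T$.

1. It can close only edges of probability about $\epsilon$ or less. So actions need at least $1/\epsilon$ successors.
2. The learner can enumerate the successor sets of all state-action pairs and steer toward each one. A successor set inside $T$ can be reached with probability at least $1/(\epsilon m)$. This must be below $\epsilon$, so $m\gtrsim\epsilon^{-2}$.
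3. A learner that spreads out evenly meets $T$ with probability $m/S$. This must also be below $\epsilon$, so $S\gtrsim\epsilon^{-3}$.

Section 4 meets all three requirements, using curves on a surface in three-dimensional space. Section 5 turns the three defenses into an algorithm.

## 4 Lower Bounds

Both theorems below hold with three further restrictions. The learner knows $P$. The adversary draws $(p^k,\ell^k)$ i.i.d. The regret is already incurred against a policy $\pi^*\in\Sigma$ such that $p^k=P$ at every triple $(h,s,a)$ that $\pi^*$ visits.

**Theorem 4.1.** *Let $1\le\Lambda\le d$ be integers, let $Q\ge4d\Lambda$ be prime, and let $\epsilon\in(0,1]$. For $S=Q^3$, $A=Q^d$ and any $H>\Lambda$, there is a kernel $P$ with the following property. For every $K$ and every learner, some $\epsilon$-adversary that perturbs only $\Lambda$ steps forces*
$$\mathbb E[\mathcal R_K]\ge\frac1{12}\min\left\{\Big(1+\frac{4d\Lambda}{\epsilon S^{1/3}}\Big)^{-\Lambda}K,\ \sqrt{A^{3\Lambda/4}K}\right\}.$$

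Take $d=\Lambda=H-1$ and $\epsilon\ge4H^3S^{-1/3}$. Then the regret is at least $K/33$ for all $K\le A^{3(H-1)/4}$.

**Theorem 4.2.** *For every $A\ge2$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. If $\epsilon\in(0,1]$ and $H\ge C\ln(2H/\epsilon)$, there is a kernel $P$ with $S\le(2H/\epsilon)^{C\ln H}$ such that, for every $K$ and every learner, some $\epsilon$-adversary forces*
$$\mathbb E[\mathcal R_K]\ge\frac1{33}\min\left\{K,\ \sqrt{A^{(1-\eta)H}K}\right\}.$$

**The nominal MDP.** Let $\mathbb F$ be the field with $Q$ elements, let $n\ge2$, and fix sets $\mathcal C_1,\dots,\mathcal C_\Lambda\subseteq\mathbb F$, each of size $b\ge2d$. Write $z[i\leftarrow c]$ for $z$ with coordinate $i$ replaced by $c$.

- A state is a pair $(z,y)\in\mathbb F^n\times\mathbb F$. The initial state is $(0,0)$.
- An action is a polynomial $a\in\mathbb F[T]$ of degree at most $d$ with $a(0)=0$.
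- At step $h\le\Lambda$, let $i=i(h)\in[n]$ be congruent to $h$ modulo $n$. A *challenge* $c$ is drawn uniformly from $\mathcal C_h$, and the next state is
$$\big(z[i\leftarrow c],\ y+a(c-z_i)\big).$$
- After these $\Lambda$ transitions, the state stays fixed.

**Proof sketch.** The adversary holds a random polynomial $g$, and we read the state $(z,y)$ as the claim "$g(z)=y$". An action proposes the restriction of $g$ to a line through $z$. The transition keeps the proposed value at one random point of that line.

Correct proposals keep the claim true. An incorrect proposal leads to a true claim for at most $d$ challenges. The adversary closes these rare edges in most episodes and widens them in the others, so that trajectories have exactly the nominal law. It lowers the loss of true final claims only when all such edges are closed.

The learner therefore gets no signal unless all $\Lambda$ of its proposals are correct. This requires guessing many independent linear functions of $g$. The full proofs are in Appendix A. ∎

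## 5 Upper Bound

**Theorem 5.1.** *There is a universal constant $C$ with the following property. For every $\beta\in(0,1)$ and all integers $j,K\ge1$, there is a learner that does not know $P$ and satisfies*
$$\mathbb E[\mathcal R_K]\le2H\beta^jK+(SAH/\beta)^{Cj}K^{4/5}$$
*against every $\epsilon$-adversary with*
$$\epsilon\le\frac{\beta^2}{2000\,H^5S^{1/3}}.$$
*For $j=1$, the learner runs in time polynomial in $S,A,H,1/\beta$ and $K$.*

The guarantee in the introduction follows by taking $\beta=1/(2H)$ and $j=\lceil\log_2(4/\Delta)\rceil$. In the rest of this section we assume that $P$ is known.

Call an edge $(h,s,a,s')$ *heavy* if $P_h(s'\mid s,a)\ge S^{-1/3}$, and *light* otherwise. A perturbation changes a heavy edge by only a small relative amount. For each node $u'$, let $\xi_{u'}\in\Sigma$ maximize the nominal probability of reaching $u'$ along heavy edges only. Backward induction gives one policy that does this from all starting nodes.

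Light edges are handled by the following lemma, which is the source of the exponent $1/3$.

**Lemma 5.2 (Covering).** *Fix a start node $u_0$, a later step $t$ and $\delta\in(0,1]$. In polynomial time one can compute at most $2SA/\delta$ Markov policies $\pi_i$ with the following property. For $\sigma\in\Sigma$, let $L(s)$ be the nominal probability that $\sigma$ enters $(t,s)$ through a light edge. Then there are weights $\lambda_i\ge0$ with*
$$\sum_i\lambda_i\le\frac{2S^{1/3}}{\delta},\qquad\sum_s\Big(L(s)-\sum_i\lambda_i\,q^{\pi_i,P}(t,s)\Big)_+\le2\delta.$$

Set $\delta=\beta/(21H^2)$. Let $\Pi(u_0)$ list the pairs $(t_i,\pi_i)$ supplied by the lemma for all later steps. Add one entry consisting of the step of $u_0$ and an arbitrary policy.

> **Algorithm 1: Probe from the current node $u_0$**
>
> 1. Draw an entry $i$ of $\Pi(u_0)$ and a node $u'$, uniformly and independently.
> 2. Follow $\pi_i$ until step $t_i$. Let $u$ be the node reached.
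> 3. If the step of $u'$ is earlier than $t_i$, stop and fail. Otherwise follow $\xi_{u'}$ until that step.
> 4. Succeed if line 3 reached $u'$ and used only heavy edges.

The learner uses a random $K^{-1/4}$ fraction of the episodes to estimate policy values with probes. It passes the estimates to a full-information online algorithm and follows that algorithm in the other episodes.

**Proof sketch.** Split a trajectory of $\sigma$ at its last light edge. Lemma 5.2 replaces the first part by listed policies of total weight $O(S^{1/3}/\delta)$, so the error in (1) is amplified by only this factor. The second part is replaced by $\xi_{u'}$. One probe therefore estimates the occupancy measures of all policies with small bias.

To reduce the bias further, note that the occupancy measures of $\sigma$ form the rows of a matrix inverse. The probe samples from an approximate inverse. Running up to $j$ probes in succession within one episode evaluates $j$ terms of the corresponding Neumann series, leaving bias at most $H\beta^j$. The full proof is in Appendices B and C. ∎

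## 6 Unknown nominal transitions

The probes need the nominal kernel only to accuracy of order $\beta^2H^{-5}S^{-1/3}$, however small the target regret is. Polynomially many samples per triple give this accuracy. Until a triple has enough samples, the learner treats it as leading to an absorbing state of zero loss. Appendix C gives this reduction.

Combining the bounds shows how the sample complexity behaves near the threshold. Let $N$ be the smallest $K$ for which some learner guarantees $\mathbb E[\mathcal R_K]\le\Delta K$ against all $\epsilon$-adversaries.

**Corollary 6.1.** *Fix $H\ge2$, $\kappa>0$ and $\tau\in(0,1]$. Let $S$ be a sufficiently large cube of a prime, and set $A=S^H$, $\epsilon=S^{-\kappa}$ and $\Delta=S^{-\tau}$. Define*
$$\psi=\begin{cases}H&\kappa\le1/3,\\[2pt] \min\Big\{H,\ 1+\dfrac{\tau}{\kappa-1/3}\Big\}&\kappa>1/3.\end{cases}$$
*Then $A^{\psi/4}\le N\le A^{C\psi}$ for a universal constant $C$, whether or not $P$ is known.*

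## 7 Discussion

**The number of actions.** The threshold is sharp for guarantees that hold for all $A$. The matching lower bound uses $A=S^{\Theta(H)}$ actions. For constant $A$, Theorem 4.2 rules out tolerating $\epsilon=1/\mathrm{poly}(H,\log S)$ with polynomially many episodes, but the exact threshold in that case remains open.

**Computation and rates.** For $j>1$ our learner runs exponential weights over $\Sigma$ and is not efficient. The efficient learner reaches average regret $\Delta$ when $\epsilon\le\Delta^2S^{-1/3}/\mathrm{poly}(H)$, so it attains the same threshold at constant accuracy. We have not optimized the powers of $H$ or the exponent $4/5$.

## Appendix A: Lower Bounds

### A.1 General definitions

Consider the nominal MDP of Section 4. Let $\mathcal G$ be the space of polynomials $g$ in $n$ variables with degree at most $d$ in each variable and $g(0)=0$. Fix $g\in\mathcal G$.

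A state $(z,y)$ is *true* if $y=g(z)$. For a triple $(h,(z,y),a)$ with $h\le\Lambda$ and $i=i(h)$, define
$$e(T)=y+a(T-z_i)-g(z[i\leftarrow T]).$$
The challenge $c$ leads to a true state exactly when $e(c)=0$. Call the triple *correct* if $e$ is the zero polynomial.

Since $e(z_i)=y-g(z)$, the state of a correct triple is true. Conversely, each true state has exactly one correct action at each step. Let $\pi^*$ play this action at true states and anything elsewhere. The initial state is true, so the first $\Lambda$ triples visited by $\pi^*$ are all correct.

For an incorrect triple, let $Z=\{c\in\mathcal C_h:e(c)=0\}$. Then $|Z|\le d$.

Put $\zeta=\epsilon b/(2d)$ and define a random pair $(m,\phi)$ as follows.

- If $\zeta\ge1$, it is $(0,\,1+1/\zeta)$ with probability $\zeta/(1+\zeta)$, and $(1+\zeta,\,0)$ otherwise.
- If $\zeta<1$, it is $(1-\zeta,\,1+1/\zeta)$ or $(1+\zeta,\,1-1/\zeta)$, with equal probability.

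In both cases $m\ge0$, and
$$\mathbb E[m]=\mathbb E[\phi]=1,\qquad\mathbb E[m\phi]=0,\qquad|m-1|\le\zeta,\qquad|\phi|\le1+1/\zeta. \tag{2}$$

**Definition A.1 (The adversary).** Fix $0<\Delta\le\frac14(1+1/\zeta)^{-\Lambda}$. In each episode, independently, draw independent copies $(m_h,\phi_h)$ for $h\in[\Lambda]$ and a uniform $U\in[0,1]$.

- Correct triples keep their nominal transitions.
- At an incorrect triple of step $h$, each challenge in $Z$ has probability $m_h/b$. The other challenges share the remaining probability equally.
- All losses are zero except at step $\Lambda+1$, where
$$\ell_{\Lambda+1}(s,a)=\mathbf 1\Big\{U\le\tfrac12-\Delta\,\mathbf 1\{s\text{ is true}\}\prod_{h=1}^\Lambda\phi_h\Big\}.$$

The transitions are valid because $(1+\zeta)d\le b/2+\epsilon b/2\le b$. They are affine in $m_h$ and nominal at $m_h=1$. Their distance from the nominal transitions is $2|m_h-1||Z|/b\le\epsilon$.

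### A.2 Regret bound

**Lemma A.2.** *Under any strategy, the states and actions of an episode have their nominal law. Given them, the loss at step $\Lambda+1$ is Bernoulli. Its mean is $\frac12-\Delta$ if the first $\Lambda$ triples are all correct, and $\frac12$ otherwise.*

*Proof.* Fix a possible trajectory. Let $\omega$ be the product of the strategy's action probabilities along it, and let $f_h(m_h)$ be the probability of its $h$th challenge. By independence and (2), the trajectory has probability $\omega\prod_h\mathbb E[f_h(m_h)]=\omega b^{-\Lambda}$.

The probability of this trajectory together with loss $1$ is
$$\omega\Big(\tfrac12b^{-\Lambda}-\Delta\,\mathbf 1\{s_{\Lambda+1}\text{ is true}\}\prod_h\mathbb E[\phi_hf_h(m_h)]\Big).$$
If all triples are correct, the final state is true and each factor equals $1/b$.

Suppose instead that the final state is true and some triple is incorrect. Let $h$ be the last such step. The state $s_{h+1}$ is true, since it is either the final state or the state of a correct triple. Hence the $h$th challenge lies in $Z$, and the $h$th factor is $\mathbb E[\phi_hm_h]/b=0$. ∎

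The challenges $c_1,\dots,c_\Lambda$ determine the positions $z^0=0,z^1,\dots,z^\Lambda$. Let $r$ be the rank of the linear map on $\mathcal G$ given by
$$g\mapsto\big(g(z^{h-1}[i(h)\leftarrow T])\big)_{h\in[\Lambda]}.$$
Define $M$ by $1/M=\mathbb E[Q^{-r}]$, where the challenges are independent and uniform.

**Lemma A.3.** *If $M\ge4$, then for every $K$ and every learner there are $g$ and $\Delta$ for which the expected regret against $\pi^*$ is at least*
$$\frac1{12}\min\big\{(1+1/\zeta)^{-\Lambda}K,\ \sqrt{MK}\big\}.$$

*Proof.* Take $\Delta=\frac16\min\{(1+1/\zeta)^{-\Lambda},\sqrt{M/K}\}$. Let $N_g$ count the episodes whose first $\Lambda$ triples are all correct for $g$. By Lemma A.2, the expected regret against $\pi^*$ is $\Delta(K-\mathbb E_g[N_g])$.

Let $\mathbb P_\circ$ be the law of the interaction with nominal transitions and a fair coin as the loss at step $\Lambda+1$. For a fixed trajectory, correctness of all triples is a system of affine equations in $g$ of rank $r$. A uniform $g$ satisfies it with probability at most $Q^{-r}$. Hence the average of $\mathbb E_\circ[N_g]$ over $g$ is at most $K/M$.

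By Lemma A.2 and the chain rule,
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_g)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_\circ[N_g]\le4\Delta^2\,\mathbb E_\circ[N_g].$$
Pinsker's inequality gives $\mathbb E_g[N_g]\le\mathbb E_\circ[N_g]+K\Delta\sqrt{2\mathbb E_\circ[N_g]}$. By concavity, the average of the right side over $g$ is at most
$$K/M+K\Delta\sqrt{2K/M}\le K\big(\tfrac14+\tfrac{\sqrt2}{6}\big)\le K/2.$$
Some $g$ therefore gives regret at least $\Delta K/2$. ∎

### A.3 Proof of Theorem 4.1

Take $n=2$. Let the sets $\mathcal C_h$ be disjoint subsets of $\mathbb F\setminus\{0\}$ of size
$$b=\lfloor(Q-1)/\Lambda\rfloor\ge Q/(2\Lambda)\ge2d.$$
For every sequence of challenges, the $\Lambda$ lines used are distinct. Of these, $j_1=\lceil\Lambda/2\rceil$ fix the second coordinate and $j_2=\lfloor\Lambda/2\rfloor$ fix the first.

A polynomial restricts to zero on all these lines exactly when it is divisible by the product of their defining linear polynomials. With individual degrees at most $d$, such polynomials form a space of dimension $(d+1-j_1)(d+1-j_2)$. This space lies in $\mathcal G$, because the first line contains $0$. Thus
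$$r=(d+1)^2-1-(d+1-j_1)(d+1-j_2)=(d+1)\Lambda-j_1j_2-1\ge d\Lambda-\frac{\Lambda^2}4\ge\frac34d\Lambda.$$
It follows that $M\ge A^{3\Lambda/4}$ and $M\ge Q\ge4$. Also $1/\zeta\le4d\Lambda/(\epsilon Q)$. Lemma A.3 completes the proof. ∎

### A.4 Proof of Theorem 4.2

Here $d=1$. For a point $z$, let $v(z)=\bigotimes_i(1,z_i)$. This vector represents evaluation of a multilinear polynomial at $z$.

**Lemma A.4.** *Let $\mathcal B\subseteq\mathbb F^l$ be a product of $l$ sets, each of size $b\ge2$. A subspace $Y$ of dimension $t$ contains $v(z)$ for at most $t^{\log_2b}$ points $z\in\mathcal B$.*

*Proof.* We use induction on $l$; the case $l=0$ is immediate. Let $Y_c=\{x:(1,c)\otimes x\in Y\}$. For $c\ne c'$, the subspaces $(1,c)\otimes Y_c$ and $(1,c')\otimes Y_{c'}$ intersect trivially. So the two largest dimensions $t_1\ge t_2$ among the $Y_c$ satisfy $t_1+t_2\le t$.

Put $\alpha=\log_2b\ge1$. By induction, the number of points is at most $t_1^\alpha+(b-1)t_2^\alpha$. The function $x\mapsto(x+t_2)^\alpha-x^\alpha$ is nondecreasing and equals $(b-1)t_2^\alpha$ at $x=t_2$. Hence the count is at most $(t_1+t_2)^\alpha$. ∎

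Let $Q\ge5$, and split $\mathbb F\setminus\{0\}$ into two sets of size $b=(Q-1)/2$. Let $\mathcal C_h$ be the first or the second according to the parity of $\lceil h/n\rceil$. Every challenge then differs from the coordinate it replaces.

**Lemma A.5.** *For this choice, $M\ge b^{\Lambda(1-(2+\log_2\Lambda)/n)}$.*

*Proof.* Let $J_h$ be the indicator that $v(z^h)$ lies in the span of $v(z^0),\dots,v(z^{h-1})$. Then $r\ge\Lambda-\sum_hJ_h$. For $h\le n$, the coordinate function $z_h$ vanishes at all earlier positions but not at $z^h$, so $J_h=0$.

Let $h>n$ and $i=i(h)$. Write $\bar z$ for $z$ with coordinate $i$ deleted. Suppose that $v(\bar z^h)$ is outside the span of $\{v(\bar z^t):t<h-n\}$. Then some multilinear $f$ vanishes at those points but not at $\bar z^h$. The polynomial $f(\bar z)(z_i-c_{h-n})$ is multilinear. It vanishes at all of $z^0,\dots,z^{h-1}$ and not at $z^h$, so $J_h=0$.

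The coordinates of $\bar z^h$ are $c_{h-n+1},\dots,c_{h-1}$. Given $c_1,\dots,c_{h-n}$, this point is uniform on a grid of size $b^{n-1}$, while the span above is fixed and has dimension at most $\Lambda$. Lemma A.4 gives
$$\Pr[J_h=1\mid c_1,\dots,c_{h-n}]\le b^{\log_2\Lambda-n+1}.$$
Therefore
$$\mathbb E[b^{nJ_h}\mid c_1,\dots,c_{h-n}]\le1+b^{1+\log_2\Lambda}\le b^{2+\log_2\Lambda}.$$
Each $J_h$ is determined by $c_1,\dots,c_h$, so these bounds multiply within a residue class of $h$ modulo $n$. Hölder's inequality over the $n$ classes gives
$$\mathbb E\big[b^{\sum_hJ_h}\big]\le b^{\Lambda(2+\log_2\Lambda)/n}.$$
The claim follows from $Q^{-r}\le b^{-r}\le b^{-\Lambda+\sum_hJ_h}$. ∎

We now choose the parameters. Let $\rho$ be the least integer with $A^\rho\ge\max\{12H/\epsilon,\,6^{3/\eta}\}$, and let $Q$ be a prime in $(A^\rho/2,A^\rho]$. Then $b\ge A^\rho/6$, so $b\ge2H/\epsilon$ and $b\ge A^{\rho(1-\eta/3)}$. Set
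$$\Lambda=\lfloor(H-1)/\rho\rfloor,\qquad n=\lceil3(2+\log_2H)/\eta\rceil.$$
For a large enough constant $C$ we have $H\ge3\rho/\eta$, and hence $\rho\Lambda\ge H-\rho\ge(1-\eta/3)H$.

Implement each of the $\Lambda$ transitions by $\rho$ steps with $A$ actions. The first $\rho-1$ steps append the action to a buffer stored in the state. The last step reads the $\rho$ actions as an integer in base $A$ and reduces it modulo $Q$. It uses the result as the slope of $a(T)$, makes the original transition and clears the buffer.

A learner for this MDP yields a learner for the original one with the same losses, and $\pi^*$ remains Markov. The number of states is at most $A^{\rho(n+2)}\le(2H/\epsilon)^{C\ln H}$.

By Lemma A.5, $M\ge A^{(1-\eta/3)^3H}\ge A^{(1-\eta)H}$, and also $M\ge b^{2/3}\ge4$. Finally $\zeta=\epsilon b/2\ge\Lambda$, so $(1+1/\zeta)^{-\Lambda}\ge1/e$. Lemma A.3 and $12e<33$ complete the proof. ∎

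## Appendix B: Upper Bound

### B.1 General definitions

In this appendix $P$ is known, and $p$ denotes any kernel that is $\epsilon$-close to $P$. Set
$$\theta=S^{-1/3},\qquad\delta=\frac{\beta}{21H^2},\qquad\Gamma=\frac{2S^{1/3}}\delta,$$
and assume
$$HS^{1/3}\epsilon\le\delta^2. \tag{3}$$

Let $R^p(u,u')$ be the probability, under $p$, that $\xi_{u'}$ goes from $u$ to $u'$ along heavy edges only. Heaviness is always defined by $P$, and $R^p(u,u)=1$.

The probability of a heavy edge changes by a factor in $[1-\epsilon/\theta,\,1+\epsilon/\theta]$. By (3), the probability of a path of heavy edges changes by a factor in $[1-\delta^2,\,e^{\delta^2}]$. Summing over paths gives
$$|R^p-R^P|\le2\delta^2R^P,\qquad R^p\le2R^P. \tag{4}$$

### B.2 Proof of Lemma 5.2

Let $\mathcal D$ be the set of nominal state distributions at step $t$ of Markov policies started at $u_0$. We first show that, for any vector $\nu\ge0$ and any $\eta>0$, there are at most $\|\nu\|_1/\eta$ members of $\mathcal D$, with repetition allowed, whose sum $D$ satisfies
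$$\sum_s\min\{f(s),\,(\nu(s)-D(s))_+\}\le\eta\qquad\text{for all }f\in\mathcal D. \tag{5}$$
Start with $D=0$ and add a violating $f$ as long as one exists. Each addition decreases $\|(\nu-D)_+\|_1$ by the left side of (5), which exceeds $\eta$. Finding a violating $f$ is a linear program over occupancy measures.

Apply this procedure in two ways.

- Take $\nu\equiv\theta^2$ and $\eta=\delta$. This gives at most $S\theta^2/\delta=S^{1/3}/\delta$ policies, with sum $D_0$.
- For each pair $(y,a)$, take $\eta=\theta\delta$ and
$$\nu_{y,a}(s)=\theta\,P_{t-1}(s\mid y,a)\,\mathbf 1\{P_{t-1}(s\mid y,a)<\theta\}.$$
This gives at most $1/\delta$ policies, with sum $D_{y,a}$. Note that $\nu_{y,a}\le\theta^2$.

There are at most $2SA/\delta$ policies in total.

Now fix $\sigma$, and let $f_{t-1}$ and $f_t$ be its nominal state distributions at steps $t-1$ and $t$. Give weight $1$ to each policy of the first list. Give weight $f_{t-1}(y)/\theta$ to each policy in the list of $(y,\sigma(y))$, where $\sigma(y)$ is the action at step $t-1$. Give weight $0$ to all others. The total weight is at most $2S^{1/3}/\delta$.

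Consider first the states with $f_t(s)\le\theta^2$. Since $L\le f_t$, they satisfy
$$(L(s)-D_0(s))_+\le\min\{f_t(s),\,(\theta^2-D_0(s))_+\}.$$
By (5), their total uncovered mass is at most $\delta$.

On the remaining states, $(\nu_{y,a}-D_{y,a})_+\le\theta^2<f_t$. By (5), the sum of $(\nu_{y,a}-D_{y,a})_+$ over these states is at most $\theta\delta$. Since
$$L=\sum_y\frac{f_{t-1}(y)}\theta\,\nu_{y,\sigma(y)},$$
their total uncovered mass is also at most $\delta$. ∎

### B.3 Polytope properties

Fix a start node $u_0$. Consider arrays $w(i,u,u',a)$, where $i$ is an entry of $\Pi(u_0)$, $u$ is a node of step $t_i$, and $u'$ is a node of step at least $t_i$. Define
$$g_w^p(u',a)=\sum_{i,u}q^{\pi_i,p}(u)\,R^p(u,u')\,w(i,u,u',a).$$

**Definition B.1.** A *plan* is a triple $(q,\lambda,w)$ such that:

1. $0\le w\le\Gamma$, $\lambda\ge0$, and $\sum_{i:t_i=t}\lambda_i\le\Gamma$ for every $t$.
2. $\sum_{u',a}R^P(u,u')\,w(i,u,u',a)\le H\lambda_i$ for all $i,u$.
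3. $q$ is an occupancy measure of $P$ from $u_0$, and $\|q-g_w^P\|_1\le2H^2\delta$.

The plans form a polytope. It is described by polynomially many linear constraints, using auxiliary variables for the norm.

**Lemma B.2.** *Every $\sigma\in\Sigma$ has a plan with $q=q^{\sigma,P}$ and with $w(i,u,u',a)=0$ whenever $a\ne\sigma(u')$.*

*Proof.* For a node $u$ at a step later than that of $u_0$, let $L(u)$ be the nominal probability that $\sigma$ enters $u$ through a light edge. Put $L(u_0)=1$, and $L=0$ at the remaining nodes. Let $W(u,u')$ be the nominal probability that $\sigma$ goes from $u$ to $u'$ along heavy edges only. Then $W\le R^P$ and $\sum_{u'}W(u,u')\le H$. Splitting each path at its last light edge gives
$$q^{\sigma,P}(u')=\sum_uL(u)\,W(u,u').$$

Take the weights $\lambda_i$ from Lemma 5.2, and give weight $1$ to the extra entry of $\Pi(u_0)$. For $u$ at step $t$, let $D(u)=\sum_{i:t_i=t}\lambda_iq^{\pi_i,P}(u)$. With the convention $0/0=0$, set
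$$w(i,u,u',a)=\lambda_i\cdot\frac{\min\{L(u),D(u)\}}{D(u)}\cdot\frac{W(u,u')}{R^P(u,u')}\cdot\mathbf 1\{a=\sigma(u')\}.$$
Both fractions lie in $[0,1]$, so condition 1 holds. Condition 2 follows from $\sum_{u'}W(u,u')\le H$. For condition 3, Lemma 5.2 gives
$$\|q^{\sigma,P}-g_w^P\|_1=\sum_u(L(u)-D(u))_+\sum_{u'}W(u,u')\le2H^2\delta.\qquad∎$$

**Lemma B.3.** *Let $(q,\lambda,w)$ be a plan, and let $\pi$ be any Markov policy with $q^{\pi,P}=q$. Then $\|q^{\pi,p}-g_w^p\|_1\le\beta/2$.*

*Proof.* By the triangle inequality,
$$\|g_w^p-g_w^P\|_1\le\sum_{i,u,u',a}\big|q^{\pi_i,p}(u)-q^{\pi_i,P}(u)\big|\,R^p\,w+\sum_{i,u,u',a}q^{\pi_i,P}(u)\,\big|R^p-R^P\big|\,w.$$
By (1), (3), (4) and conditions 1 and 2, the first sum is at most
$$\sum_iH\epsilon\cdot2H\lambda_i\le2H^3\Gamma\epsilon\le4H^2\delta.$$
Condition 3 gives $\|g_w^P\|_1\le H+2H^2\delta\le2H$. By (4), the second sum is therefore at most $4H\delta^2\le4H^2\delta$.

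Adding condition 3 gives $\|q-g_w^p\|_1\le10H^2\delta$. Finally, (1) gives $\|q^{\pi,p}-q\|_1\le H^2\epsilon\le H^2\delta/2$. The total is at most $10.5H^2\delta=\beta/2$. ∎

### B.4 Estimators

**The estimator for $j=1$.** Run one probe from the initial node $u_1$. Then play a uniform action $a$ and observe its loss. For a plan $x=(q,\lambda,w)$, set
$$X(x)=|\Pi(u_1)|\cdot HSA\cdot w(i,u,u',a)\,\ell(u',a)$$
if the probe succeeds, and $X(x)=0$ otherwise. This is linear in $x$, and $\mathbb E[X(x)]=\langle g_w^p,\ell\rangle$. By Lemma B.3,
$$|\mathbb E[X(x)]-V^\pi|\le\beta/2\qquad\text{for every Markov }\pi\text{ with }q^{\pi,P}=q, \tag{6}$$
where $V^\pi$ is the value in $(p,\ell)$.

**Lemma B.4 (General $j$).** *There is a strategy that produces, from one episode, numbers $X(\sigma)$ for all $\sigma\in\Sigma$ with*
$$|X(\sigma)|\le(SAH/\beta)^{O(j)},\qquad|\mathbb E[X(\sigma)]-V^\sigma|\le H\beta^j.$$

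*Proof.* Fix $\sigma$. We use matrices indexed by nodes, with the norm $\|\cdot\|$ equal to the largest absolute row sum. Let $p_\sigma$ be the one-step transition matrix of $\sigma$ under $p$, with zero rows at step $H$. Let $\ell_\sigma(u)=\ell(u,\sigma(u))$ and $F=(I-p_\sigma)^{-1}$. Row $u_0$ of $F$ is the node occupancy measure of $\sigma$ from $u_0$. Thus $\|F\|\le H$ and $V^\sigma=(F\ell_\sigma)(u_1)$.

For each start node $u_0$, take the plan of Lemma B.2 and put $G(u_0,u')=g_w^p(u',\sigma(u'))$. Lemma B.3 gives $\|F-G\|\le\beta/2$. Define
$$E=I-G+Gp_\sigma=(F-G)(I-p_\sigma).$$
Then $\|E\|\le\beta$ and $G=(I-E)F$. Consequently
$$\sum_{m=0}^{j-1}E^mG=F-E^jF,\qquad\|E^jF\|\le H\beta^j. \tag{7}$$

It remains to estimate the sum in (7) without bias. Consider a procedure that starts at any node $u$, plays forward within the episode, stops at a node $u^+$ and outputs a weight $\omega$. Say that it *samples* a matrix $T$ if
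$$\mathbb E\big[\omega\,\mathbf 1\{u^+=u'\}\big]=T(u,u')\qquad\text{for all }u,u'.$$
The kernel $p$ is fixed during the episode. By the Markov property, running two procedures in succession and multiplying their weights samples the product of their matrices.

- To sample $I$, do nothing and output $1$.
- To sample $p_\sigma$, play a uniform action $a$ and output $A\,\mathbf 1\{a=\sigma(u)\}$. At step $H$, do nothing and output $0$.
- To sample $G$, run a probe from the current node $u_0$. On success output $|\Pi(u_0)|\,HS\,w(i,u,u',\sigma(u'))$, and otherwise output $0$. The weight is at most $B_0=2H^2S^2A\Gamma/\delta$.
- To sample $E$, choose one of its three terms uniformly, sample it with its sign, and multiply by $3$. The weight is at most $3AB_0$ in absolute value.

In each procedure, only the weight depends on $\sigma$. The actions do not.

The strategy draws $m$ uniformly from $\{0,\dots,j-1\}$. It samples $E$ a total of $m$ times in succession, and then samples $G$, stopping at a node $u^+$. There it plays a uniform action $a$, and it finishes the episode arbitrarily. Let $X(\sigma)$ be the product of all weights with
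$$jA\,\mathbf 1\{a=\sigma(u^+)\}\,\ell(u^+,a).$$
Then $|X(\sigma)|\le j(3AB_0)^j$ and $\mathbb E[X(\sigma)]=\big(\sum_{m<j}E^mG\,\ell_\sigma\big)(u_1)$. Now apply (7). ∎

### B.5 Regret bound

The learner runs a full-information algorithm for linear losses on a convex set $\mathcal X$.

- For $j=1$, $\mathcal X$ is the polytope of plans from $u_1$. A plan recommends a Markov policy with nominal occupancy measure $q$. The algorithm is projected online gradient descent, whose regret is $O(\text{diameter}\times\text{gradient norm}\times\sqrt K)$ (Zinkevich, 2003). The diameter, the gradient norm and the running time are all polynomial.
- For $j>1$, $\mathcal X$ is the simplex over $\Sigma$, and $X$ is extended linearly. The algorithm is exponential weights, whose regret is $O(\text{loss range}\times\sqrt{K\ln|\Sigma|})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

In either case there is a number $B=(SAH/\beta)^{O(j)}$ with two properties. First, $|X|\le B$ on $\mathcal X$. Second, the algorithm has regret at most $B\sqrt K$ on every sequence of at most $K$ losses, each equal to zero or to a possible value of $X$.

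Let $\gamma=K^{-1/4}$. In each episode, with probability $\gamma$, the learner runs the estimator and passes $X$ to the algorithm. Otherwise it plays the current recommendation and passes the zero loss.

**Lemma B.5.** *Assume (3), and let $\iota\ge1$. With probability at least $1-A^{HS}e^{-\iota}$, for all $n\le K$,*
$$\mathcal R_n\le(\gamma H+2H\beta^j)\,n+4B\sqrt\iota\,K^{3/4}.$$

*Proof.* Let $x_k$ be the algorithm's iterate. Let $x_\sigma$ represent $\sigma$, either as its plan or as a vertex of the simplex. Put $Y_k=X_k(x_k)-X_k(x_\sigma)$ in exploration episodes, and $Y_k=0$ otherwise. Then $|Y_k|\le2B$ and $\sum_{k\le n}Y_k\le B\sqrt K$.

Let $\mathbb E_k$ condition on the past and on $(p^k,\ell^k)$. The maximal Azuma–Hoeffding inequality and a union bound over $\Sigma$ show that, with the stated probability,
$$\sum_{k\le n}\mathbb E_k[Y_k]\le B\sqrt K+B\sqrt{8K\iota}\le4B\sqrt{K\iota}\qquad\text{for all }n,\sigma.$$
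By (6) or Lemma B.4,
$$V_k^{\pi^k}-V_k^\sigma\le\gamma H+2H\beta^j+\mathbb E_k[Y_k]/\gamma.$$
Summing over $k\le n$ proves the lemma. ∎

## Appendix C: Unknown nominal transitions

### C.1 Proof of Theorem 5.1

Set
$$\epsilon_0=\frac{\beta^2}{2000H^5S^{1/3}},\qquad n_0=\Big\lceil\frac{2(S+\ln(HSAK))}{\epsilon_0^2}\Big\rceil.$$
A triple $(h,s,a)$ with $h<H$ is *known* once $n_0$ of its transitions have been observed. Let $\hat P_h(\cdot\mid s,a)$ be the empirical distribution of these first $n_0$ transitions.

Each observed transition has a conditional law within $\epsilon\le\epsilon_0$ of $P_h(\cdot\mid s,a)$. Apply Azuma–Hoeffding to each of the $2^S$ sign vectors and each triple. With probability at least $1-1/K$, every known triple then satisfies $\|\hat P-P\|_1\le2\epsilon_0$. On this event, it also satisfies $\|\hat P-p^k\|_1\le3\epsilon_0$ for all $k$.

Start a new epoch after each episode in which a triple becomes known. There are at most $HSA$ epochs. Within an epoch, *truncate* the MDP by sending every unknown triple to a new absorbing state with zero loss. Run a fresh copy of the learner of Appendix B, with horizon $K$ and the truncated $\hat P$ as its nominal kernel. When it plays an unknown triple, record the real transition, report the absorbing state to it, and finish the real episode arbitrarily.

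The truncated MDP has at most $2S$ states, and
$$H(2S)^{1/3}\cdot3\epsilon_0\le\frac{\beta^2}{441H^4}=\delta^2.$$
So (3) holds whenever the current estimates are accurate, which is determined at the start of the epoch. Apply Lemma B.5 conditionally in each epoch, with $\iota=2HS\ln A+\ln(HSAK)$. With probability at least $1-2/K$, the total regret in the truncated MDPs is at most
$$2H\beta^jK+HK^{3/4}+4HSA\cdot B\sqrt\iota\,K^{3/4}.$$
The complementary event contributes at most $2H$ to the expectation.

Truncation cannot increase the comparator's loss. It changes the learner's loss by at most $H$, and only in episodes that play an unknown triple. There are at most $HSA\,n_0$ such episodes. Hence
$$\mathbb E[\mathcal R_K]\le2H\beta^jK+HK^{3/4}+4HSA\cdot B\sqrt\iota\,K^{3/4}+H^2SA\,n_0+2H.$$
The terms after the first sum to at most $(SAH/\beta)^{Cj}K^{4/5}$ for a universal $C$. For $j=1$, every part of the learner runs in polynomial time. ∎

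### C.2 Proof of Corollary 6.1

*Upper bound.* Uniformly random actions with importance weighting give an unbiased estimator of every $V^\sigma$, bounded by $HA^H$. With this estimator, the proof of Lemma B.5 needs no assumption on the transitions. It gives $N\le A^{O(H)}$.

Now let $\kappa>1/3$ and $\kappa'=\min\{\kappa-1/3,\,1\}$. Take $\beta=S^{-\kappa'/3}$ and $j=\lceil3\tau/\kappa'\rceil+1$. For large $S$, Theorem 5.1 applies and $2H\beta^j\le\Delta/2$. Thus
$$N\le(SAH/\beta)^{O(j)}\Delta^{-5}=A^{O(j)},\qquad j=O\Big(1+\frac\tau{\kappa-1/3}\Big).$$

*Lower bound.* An $A$-armed bandit can be embedded in the first step, and it forces regret at least $\frac1{20}\min\{K,\sqrt{AK}\}$ (Auer et al., 2002, Theorem 5.1). So $N\ge A$ for large $S$, which suffices if $\psi<3$.

If $\psi\ge3$, let $\Lambda$ be the largest integer at most $H-1$ with $\Lambda(\kappa-1/3)<\tau$. Then $\Lambda\ge\psi-2\ge\psi/3$. Apply Theorem 4.1 with $d=3H$. For every $K\le A^{3\Lambda/4}$, the average regret is at least
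$$c_H\,S^{-\Lambda(\kappa-1/3)_+},$$
where $c_H>0$ depends only on $H$. This exceeds $S^{-\tau}$ for large $S$. Hence $N\ge A^{3\Lambda/4}\ge A^{\psi/4}$. ∎
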